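# Lazy Propagation over Maximal Prime Subgraphs: A Quasi-Polynomial Barrier without Division

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we bound how far LAZY propagation over maximal prime subgraphs can be improved by a change of computational structure. Consider a Bayesian network with $n$ variables of bounded cardinality whose maximal prime subgraphs have at most $w$ nodes. Suppose that, for the evidence $e$ and each single query $q$, removing the barren nodes leaves a network of bounded treewidth. The task is to compute $P(q,e)$ for every $q$.

Propagation in the decomposition tree can take $2^{\Omega(w)}$ operations. We show that $n\,w^{O(\log w)}\log^2 n$ additions and multiplications suffice, and that the exponent $\log w$ is optimal up to a power of $\log\log w$. The hard networks have binary variables and pruned treewidth at most four, and they need $n^{2-o(1)}$ additions and multiplications. If division is allowed and the tables are strictly positive, then $n\,w^{O(1)}\log^2 n$ operations suffice, and $O(n)$ suffice on the hard networks. No complexity-theoretic assumption is used.

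## Introduction

Decomposition of a graph by complete separators was studied by (Tarjan 1985) and (Leimer 1993). (Olesen & Madsen 2001) organized the maximal prime subgraphs of a moral graph as a junction tree, the MPD junction tree. They proposed it as a computational structure for LAZY propagation (Madsen & Jensen 1999), and observed that it reduces unnecessary fill-in but does not remove it.

We ask what the best possible structure could achieve. Ideally, it would keep potentials as small as those of an elimination tailored to one query, and it would still deliver all marginals at about the cost of one. The gap to this ideal is clearest when each query by itself has bounded treewidth, and so costs $O(n)$ operations.

For such networks, with bounded cardinalities and maximal prime subgraphs of at most $w$ nodes, we obtain the following worst-case costs per variable of computing all $P(q,e)$.

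| Method | Operations per variable |
|---|---|
| LAZY propagation in an MPD junction tree | $2^{\Theta(w)}$ |
| Best schedule without division | at least $w^{\log w/(\log\log w)^{O(1)}}$ |
| | at most $w^{O(\log w)}\log^2 n$ |
| Best schedule with division, positive tables | at most $w^{O(1)}\log^2 n$ |

The lower bounds hold once the bound on the pruned treewidth is at least four. They show that the ideal cannot be reached without division.

The obstacle is that each query must collect the evidence which its own ancestors do not touch. We connect this task to the clique versus independent set problem of (Yannakakis 1991). We first prove the lower bound, then give the nearly matching algorithm, and finally compare with earlier work.

## Definitions and Notation

### Bayesian Networks and Pruning

Let $G=(V,E)$ be the graph of a Bayesian network with $n$ nodes, and let $G^M$ be its moral graph. The *family* of a node consists of the node and its parents. Every node counts as its own ancestor, and $An(X)$ is the set of ancestors of nodes of $X$.

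The evidence $e$ fixes the variables of a set $O$. We keep these in the graph as variables with one state, and write $\phi_v$ for the resulting table of $v$. For a query node $q$, put $R_q=An(\{q\}\cup O)$. The nodes outside $R_q$ are *barren*, and

$$P(q,e)=\sum_{R_q\setminus\{q\}}\ \prod_{v\in R_q}\phi_v .$$

The *pruned width* is the largest treewidth of $G(R_q)^M$ over all $q$. Constants in asymptotic notation, including those in exponents, may depend on the pruned width and on the maximum number of states.

### Maximal Prime Subgraphs

A *junction tree* of an undirected graph is a tree decomposition, and its bags are called *clusters*. A graph is *prime* if it is connected and has no complete separator. The maximal prime subgraphs of $G^M$ are the clusters of a junction tree, called an *MPD junction tree* (Leimer 1993; Olesen & Madsen 2001). Throughout, $w\ge2$ bounds their size.

### Schedules

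A *schedule* is a circuit of binary additions, multiplications and divisions. Its inputs are table entries and nonnegative constants. It may depend arbitrarily on $G$ and $e$, and it must output all entries of all $P(q,e)$ for every choice of strictly positive conditional probability tables. Its cost is its number of operations. We do not count the time needed to find it.

A *division-free* schedule is, by continuity, also correct for tables with zeros. Such a schedule may remove barren nodes, use a different elimination order for each query, and reuse any intermediate value.

**Example 1 [An expensive MPD junction tree]**
Take binary variables with arcs $h\to y_i\to z_i$ for $1\le i\le m$ and $z_i\to z_{i+1}$ for $i<m$. Give each pair $y_i,y_j$ a new common child, and enter no evidence.

The clusters $\{h,z_{i-1},y_i,z_i\}$ show that the queries $z_i$ have treewidth at most three. Every other query has at most four ancestors. The set $Y=\{y_1,\dots,y_m\}$ is complete in $G^M$, so we may take $w=2m$.

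The only maximal prime subgraph containing $h$ is $Y\cup\{h\}$. In any MPD junction tree, the separator from this cluster towards the $z_i$ is $Y$. LAZY propagation eliminates $h$ to send this message, and so creates a table with $2^m$ entries. The network has only $O(m^2)$ nodes. □

## The Lower Bound

### A Hard Matrix

A formula in disjunctive normal form (DNF) is *unambiguous* if no assignment satisfies two of its terms. We use the following result of (Balodis et al. 2021); see also (Göös, Kiefer, & Yuan 2022).

**Theorem 1 (Balodis et al.).** *For every large $\ell$ there is an unambiguous DNF $f$, with $m\le\ell^{O(1)}$ variables and at most $\ell$ literals per term, and an integer $\kappa\ge\ell^2/(\log\ell)^{O(1)}$, such that:*

1. *$f(0,\dots,0)=0$;*
2. *for every set $I$ of fewer than $\kappa$ variables, some satisfying assignment is zero on $I$.*

This is their bound on 0-certificate complexity, with variables complemented so that the hard input is zero.

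Choose a prime $p$ with $2m<p\le4m$, and put

$$r=p^{7\ell},\qquad t=\lfloor p^{\kappa/2}\rfloor .$$

Then $r=t^{o(1)}$, and $t\ge 8r$ for large $\ell$.

For $a,b\in(\mathbb F_p^6)^m$, let $z(a,b)\in\{0,1\}^m$ have a one in position $i$ exactly when $\langle a_i,b_i\rangle=1$. Define a matrix by $F(a,b)=f(z(a,b))$. Call the entry $(a,b)$ *marked* if $z(a,b)=0$. Marked entries are zeros of $F$, and they form a fraction at least $1-m/p\ge 1/2$ of all entries.

A *rectangle* is the product of a set of rows and a set of columns. Fix a term of $f$ and the values $a_i$ for the variables of that term. The corresponding pairs $(a,b)$ that satisfy the term form a rectangle. There are at most $(2m+1)^\ell\le p^\ell$ terms, and $f$ is unambiguous. Hence the ones of $F$ are partitioned into $r$ rectangles $A_j\times B_j$, some possibly empty.

The next proof adapts the blockwise density argument of (Göös 2015) and (Göös et al. 2016). The bits of $z$ are heavily biased, which is what makes a constant fraction of the entries marked.

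**Lemma 2.** *If $F$ is zero on $A\times B$, then the marked entries of $A\times B$ form a fraction at most $p^{-\kappa}$ of all entries of $F$.*

*Proof.* Suppose not, and let $(a,b)$ be uniform over the marked entries of $A\times B$. Choose an inclusion-maximal set $I$ of positions for which some value $(\alpha,\beta)$ satisfies

$$\Pr[(a_I,b_I)=(\alpha,\beta)]\ge p^{-11|I|}.$$

The empty set qualifies, so $I$ exists. The left side is less than $p^{\kappa-12|I|}$, so $|I|<\kappa$.

Condition on this value, and let $J$ be a nonempty set of positions outside $I$. By maximality, each value of $(a_J,b_J)$ has probability less than $p^{-11|J|}$. Hence each value of $a_J$, and each value of $b_J$, has probability less than $p^{-5|J|}$.

Draw $a'$ and $b'$ independently from the two conditional marginals. Then $(a',b')\in A\times B$, and $z(a',b')$ is zero on $I$.

Let $\zeta$ be a primitive complex $p$th root of unity, and let $\gamma$ be a vector over $\mathbb F_p$ with support $J$. The matrix with entries $\zeta^{\sum_{i\in J}\gamma_i\langle a_i,b_i\rangle}$ has order $p^{6|J|}$ and orthogonal rows, so its norm is $p^{3|J|}$. The distributions of $a'_J$ and $b'_J$ have Euclidean norm at most $p^{-5|J|/2}$. Therefore

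$$\left|\mathbb E\,\zeta^{\sum_i\gamma_i\langle a'_i,b'_i\rangle}\right|\le p^{-2|J|}.$$

Over all nonzero $\gamma$ supported outside $I$, these bounds sum to at most $(1+1/p)^m-1<1$. By Fourier inversion, $(\langle a'_i,b'_i\rangle)_{i\notin I}$ takes every value with positive probability.

Thus $z(a',b')$ can equal any assignment that is zero on $I$. By theorem 1, one of these satisfies $f$. This contradicts the assumption that $F$ is zero on $A\times B$. □

**Lemma 3.** *There is a $t\times t$ zero-one matrix $M$, with some of its zeros marked, such that:*

1. *the ones of $M$ are partitioned into $r$ rectangles;*
2. *at least $t^2/4$ entries are marked;*
3. *no all-zero rectangle contains $r$ marked entries in distinct rows and distinct columns.*

*Proof.* Sample $t$ rows and $t$ columns of $F$ independently and uniformly. Property 1 is inherited. The fraction of marked entries has mean at least $1/2$, so property 2 holds with probability at least $1/3$.

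For $D\subseteq\{1,\dots,r\}$, take the rows of $F$ that lie in no $A_j$ with $j\notin D$, and the columns that lie in no $B_j$ with $j\in D$. They form an all-zero rectangle. Every all-zero rectangle $A\times B$ is contained in one of these, namely the one with $D=\{j:A_j\cap A\ne\emptyset\}$.

There are at most $t^{2r}/r!$ sets of $r$ positions in distinct rows and columns of $M$. The sampled pairs at such positions are independent. By lemma 2, property 3 fails with probability at most

$$2^r\,\frac{t^{2r}}{r!}\,p^{-\kappa r}\le\frac{2^r}{r!}<\frac13 .$$

So some sample has all three properties. □

From now on, $A_j\times B_j$ denotes the $j$th rectangle of $M$.

A *union circuit* starts from singletons and the empty set, and each gate forms the union of at most two earlier sets. The next lemma is a variant of Nechiporuk's bound for rectangle-free matrices, see (Jukna & Sergeev 2013). Unlike that bound, it permits large rectangles.

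**Lemma 4.** *A union circuit that computes $\{i:M(q,i)=0\}$ for every row $q$ has at least $t^2/(16r^2)$ gates.*

*Proof.* To a gate computing the set $X$, assign the rectangle whose columns are $X$ and whose rows are all rows that vanish on $X$. In this rectangle, choose a maximal set of marked entries in distinct rows and columns. Call their rows and columns *special* for the gate. There are fewer than $r$ of each, and every marked entry of the rectangle lies in a special row or a special column. For an input $\{i\}$, call column $i$ special.

Let $(q,i)$ be marked. Follow a path from an input $\{i\}$ to the output for $q$. The rectangle of every gate on the path contains $(q,i)$. Consider the last point of the path at which column $i$ is special.

If this point is the output, charge the entry to row $q$. Each row is charged at most $r$ times. Otherwise, row $q$ is special for the next gate, and we charge the entry to the connecting wire. Each wire is charged at most $r^2$ times.

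With $g$ gates we get $t^2/4\le tr+2gr^2$. The lemma follows since $t\ge8r$. □

### The Hard Network

**Algorithm 1 [Construct Hard Network]**
All variables are binary. Given $M$:

1. Create a root $h$. For each column $i$, create $h\to x_i\to o_i$. The evidence is $o_1=\dots=o_t=1$.
2. For each $j\le r$, create a path $h\to u_{0,j}\to\dots\to u_{t,j}$. Add the arc $x_i\to u_{i,j}$ when $i\in B_j$.
3. For each row $q$, create a path $h\to v_{q,0}\to\dots\to v_{q,r}$. Add the arc $u_{t,j}\to v_{q,j}$ when $q\in A_j$.
4. For $0\le i\le t$, put $L_i=\{h,u_{i,1},\dots,u_{i,r}\}$. Give every pair of nodes of $L_i$ a new common child. □

**Lemma 5.** *The network has $\Theta(tr^2)$ nodes and pruned width at most four. Its maximal prime subgraphs have at most $2r+2$ nodes.*

*Proof.* The node count is immediate. Arrange the clusters $L_{i-1}\cup L_i\cup\{x_i\}$ in a path. Attach the clusters $\{x_i,o_i\}$, the families created in step 4, and the clusters $L_t\cup\{v_{q,0},\dots,v_{q,r}\}$. This is a junction tree of $G^M$. All its separators are complete, because step 4 makes each $L_i$ complete. Every prime subgraph therefore lies in one cluster, and the clusters have at most $2r+2$ nodes.

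To bound the pruned width, delete $h$. This lowers treewidth by at most one.

For a fixed row $q$, the sets $B_j$ with $q\in A_j$ are pairwise disjoint, since the rectangles are disjoint. So for a query node from steps 1–3, the remaining pruned network is a forest with at most two parents per node. Its moral graph has treewidth at most two.

A query node from step 4 has ancestors on at most two of the paths, say $j$ and $j'$. These are covered by the successive clusters

$$\{u_{i-1,j},u_{i-1,j'},x_i,u_{i,j}\},\qquad \{u_{i-1,j'},x_i,u_{i,j},u_{i,j'}\}.$$

The family of the query and the clusters $\{x_i,o_i\}$ can be attached to these. The treewidth is therefore at most three. □

We can now prove the main result.

**Theorem 6.** *There is a constant $c$ such that, for every large $w$, some Bayesian network with evidence has the following properties:*

1. *its variables are binary and its pruned width is at most four;*
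2. *its maximal prime subgraphs have at most $w$ nodes;*
3. *it has $n\ge w^{\log w/(\log\log w)^c}$ nodes;*
4. *every division-free schedule for it has $\Omega(n^2/w^6)=n^{2-o(1)}$ operations.*

*Proof.* We have $r=2^{O(\ell\log\ell)}$, so we can choose $\ell=\Theta(\log w/\log\log w)$ with $2r+2\le w$. Lemma 5 gives properties 1 and 2. Property 3 follows from $n\ge t$ and the bound on $\kappa$.

Consider a division-free schedule. For parameters $\tau,y_1,\dots,y_t\in[0,1]$, choose the tables as follows. The root is $1$ with certainty and each $x_i$ is uniform. Every node from steps 2–4 is the conjunction of its parents. Finally,

$$P(o_i=1\mid x_i=1)=\tau^2,\qquad P(o_i=1\mid x_i=0)=\tau y_i .$$

Then $v_{q,r}=1$ exactly when $x_i=1$ for all $i$ with $M(q,i)=1$. Hence

$$P(v_{q,r}=1,e)=2^{-t}\prod_{i:M(q,i)=1}\tau^2\prod_{i:M(q,i)=0}(\tau y_i+\tau^2).\tag{1}$$

Every value in the schedule is now a polynomial in $\tau$ and the $y_i$. The corresponding output agrees with (1) on a cube, and so equals it as a polynomial.

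Discard the values that are identically zero. For each other value, call the coefficient of the lowest power of $\tau$ its *leading coefficient*, as in the lower envelopes of (Jerrum & Snir 1982).

The leading coefficient of an input is a positive constant or some $y_i$. This includes the entries $1-\tau^2$ and $1-\tau y_i$. By induction, all leading coefficients are polynomials with nonnegative coefficients, so no cancellation occurs among them. At a product they multiply. At a sum, those of the operands of lowest order add.

Thus the set of variables in a leading coefficient is the union of the corresponding sets of one or both operands. By (1), this set at the output for row $q$ is $\{y_i:M(q,i)=0\}$. We have obtained a union circuit with no more gates than the schedule has operations. Lemma 4 and $n=\Theta(tr^2)$ give property 4. □

**Proposition 7.** *With division, the network of algorithm 1 has a schedule with $O(n)$ operations.*

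*Proof.* Compute

$$\lambda_i(h)=\sum_{x_i}\phi_{x_i}\phi_{o_i},\qquad P(h,e)=\phi_h\prod_i\lambda_i(h),\qquad P(x_i\mid h,e)=\frac{\phi_{x_i}\phi_{o_i}}{\lambda_i(h)}.$$

Given $h$ and $e$, the $x_i$ are independent. Two parents of a node from steps 2 and 3 have no common ancestor except $h$. So the distribution of each such node given $h$ and $e$ follows from those of its parents in $O(1)$ operations.

For each pair $j,j'$, one forward pass gives $P(u_{i,j},u_{i,j'}\mid h,e)$ for all $i$ in $O(t)$ operations. This handles the nodes of step 4 at total cost $O(tr^2)$. Finally, multiply each conditional marginal by $P(h,e)$ and sum out $h$. □

**Corollary 8.** *There are binary networks with evidence, of pruned width at most three, that need $n^{2-o(1)}$ operations without division and only $O(n)$ with division.*

*Proof.* Omit step 4, and with it the bound on the prime subgraphs. Then $n=\Theta(tr)$. The proofs of lemma 5, theorem 6 and proposition 7 give the three claims. □

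The exponent two is optimal, since a separate elimination for each query costs $O(n^2)$ in total.

## The Shared Propagation Algorithm

We now show that the dependence on $w$ in theorem 6 is nearly optimal. Fix a bound $k\ge1$ on the pruned width.

### Preliminary Lemmas

We write $ne(K)$ for the set of neighbours of $K$ outside $K$. The first lemma is standard.

**Lemma 9.** *Let $T$ be a set of nodes in a graph $\Gamma$ of treewidth at most $k$. There is a set $Z\supseteq T$ with $|Z|\le2(k+1)|T|$, and a list of at most $2|T|$ sets of size at most $2k+2$, such that every nonempty neighbourhood of a component of $\Gamma-Z$ lies in a listed set.*

*Proof.* Root a junction tree of width at most $k$. Select a cluster containing each node of $T$, and close the selection under lowest common ancestors. At most $2|T|$ clusters are selected. Let $Z$ be their union.

For each selected cluster, list its union with the nearest selected cluster above it, if there is one. A component of the unselected part of the tree is adjacent to at most one selected cluster below it and at most one above it. The clusters meeting a component of $\Gamma-Z$ all lie in one such component, which proves the claim. □

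We also use a result of (Bodlaender & Hagerup 1998). If a graph on $m$ nodes has a junction tree with clusters of size at most $b$, then it has a rooted binary one of depth $O(\log m)$ with clusters of size at most $3b$. We call such a tree *balanced*.

Each non-root cluster of a balanced tree defines a *region*: the nodes that occur in its subtree but not in its parent cluster. The parent cluster is the *border* of the region, and it contains all neighbours of the region. Empty regions are ignored.

Every node lies in $O(\log m)$ regions. If $U$ is the union of the clusters on a bounded number of paths from the root, then the nodes outside $U$ are partitioned into $O(\log m)$ regions with borders in $U$.

Let $H$ be a set of tables $\phi_v$. Its *domain graph* $\Gamma$ is the union of the complete graphs on their families. For a connected set $K$ in $\Gamma$, define the potential

$$\Phi(K)=\sum_K\ \prod\{\phi_v\in H:\text{the family of }v\text{ meets }K\}.$$

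Its domain is $ne(K)$. In the next two lemmas, $\Gamma$ has $m$ nodes and treewidth at most $k$.

**Lemma 10.** *Let $U$ be a set of nodes. Consider a list of potentials, each of which either is a table of $H$ with domain in $U$, or has a bounded domain $ne(K)$ for some component $K$ of $\Gamma-U$. Their product can be summed down to any bounded set of variables at a cost linear in the length of the list.*

*Proof.* Contract each component that supplies a domain, and delete the other components. The result is a minor of $\Gamma$, so it has a junction tree of width at most $k$.

In every cluster, replace each contracted component $K$ by $ne(K)$. The clusters containing a node of $U$ remain connected, since that node is adjacent to every component it replaces. We obtain a junction tree with bounded clusters that covers all domains in the list. Add the retained variables to every cluster and eliminate the others. □

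**Lemma 11.** *After a preparation of $O(m\log m)$ operations, $\Phi(K)$ can be computed in $O(\log m)$ operations for any connected $K$ with $|ne(K)|\le2k+2$. No division is used.*

*Proof.* Take a balanced junction tree of $\Gamma$ with bounded clusters. For each region, compute $\Phi(C)$ for every component $C$ of the region by variable elimination. Group the components by neighbourhood, and store the product of each group. The cost is linear in the size of the region, and there are $O(1)$ groups per region.

Given $K$, choose a node $x\in K$. Let $U$ be the union of the clusters on root paths that reach $x$ and each node of $ne(K)$. Then $|U|=O(\log m)$.

A component $C$ of $\Gamma-U$ avoids $ne(K)$, so it is contained in $K$ or disjoint from it. Since $K$ is connected and $x\notin C$, we have $C\subseteq K$ exactly when $ne(C)$ meets $K$. This depends only on the group of $C$.

So $\Phi(K)$ is obtained by summing $K\cap U$ out of $O(\log m)$ stored products and at most $|U|$ original tables. Apply lemma 10. □

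A family of sets *shatters* $T$ if every subset of $T$ is the intersection of $T$ with a member of the family. The next lemma combines the interpolation argument of (Smolensky 1997) with the rank-halving argument of (Lovász & Saks 1993).

**Lemma 12.** *Let $|S|\le s$ with $s\ge 2$, and let $d\ge1$. Assign a set $\sigma(K)\subseteq S$ to each member $K$ of a finite set $\mathcal K$. Let $\mathcal Q$ be a family of subsets of $S$, and suppose that the sets $\sigma(K)$ shatter no $(d+1)$-element subset of any $Q\in\mathcal Q$. Put*

$$\mathcal K[Q]=\{K:\sigma(K)\cap Q=\emptyset\}.$$

1. *For $Q\in\mathcal Q$, the indicator of $\mathcal K[Q]$ is an integer combination of the indicators of the sets $\{K:T\subseteq\sigma(K)\}$ with $|T|\le d$. The coefficients have absolute value at most $2^{(d+2)s}$.*
2. *There is a family $\mathcal F$ of $s^{O(d\log s)}$ subsets of $\mathcal K$ such that each $\mathcal K[Q]$ with $Q\in\mathcal Q$ is a disjoint union of members of $\mathcal F$.*

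*Proof.* Let $\sigma_a(K)$ be the indicator of $a\in\sigma(K)$. The indicator of $\mathcal K[Q]$ is $\prod_{a\in Q}(1-\sigma_a)$, a signed sum of at most $2^s$ monomials.

For each $T\subseteq Q$ of size $d+1$, some $T'\subseteq T$ is not an intersection with any $\sigma(K)$. Hence

$$\prod_{a\in T'}\sigma_a\prod_{a\in T\setminus T'}(1-\sigma_a)=0\quad\text{on }\mathcal K.$$

This expresses $\prod_{a\in T}\sigma_a$ as a signed sum of fewer than $2^{d+1}$ monomials of lower degree. At most $s$ rounds of such substitutions give part 1.

For part 2, form the matrix whose rows are the indicators of the sets $\mathcal K[Q]$. By part 1, its rank is at most $(s+1)^d$. Its zeros are covered by at most $s$ all-zero rectangles, one for each $a\in S$, and the same holds for every submatrix.

Let $g(\rho)$ be the largest number of rectangles needed to partition the ones of a submatrix of rank at most $\rho$. In such a submatrix, each covering rectangle determines a strip of rows and a strip of columns. The strips meet in a zero block, so their ranks sum to at most $\rho$. Choose one of rank at most $\rho/2$.

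Remove the chosen strips one after another. Each removed part is a submatrix of rank at most $\rho/2$, and what remains has no zeros. Thus $g(\rho)\le1+s\,g(\lfloor\rho/2\rfloor)$ and $g(0)=0$. It follows that $g(\rho)\le(s+1)^{\log_2\rho}$ for $\rho\ge1$. Let $\mathcal F$ consist of the column sets of the resulting rectangles. □

### The Contribution of a Region

Balance an MPD junction tree of $G^M$. Fix a region $B$ with border $S$, so that $|S|\le3w$. For $T\subseteq S$, put

$$H_T=\{\phi_v: v\in An(T\cup O)\text{ and the family of }v\text{ meets }B\},$$

and let $\Gamma_T$ be its domain graph. Its nodes lie in $B\cup S$.

For a query $q\notin B$, call $Q=S\cap R_q$ its *pattern*. A directed path from $B$ to $q$ passes through $Q$. Hence $H_Q$ consists exactly of the tables of $R_q$ whose families meet $B$. For $T\subseteq Q$, the graph $\Gamma_T$ is a subgraph of $G(R_q)^M$, so it has treewidth at most $k$.

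Apply lemma 9 to $\Gamma_Q$ and its nodes in $S$, and call the resulting set $Z_Q$. It has $O(w)$ nodes. The components of $\Gamma_Q-Z_Q$ lie in $B$. They have $O(w)$ distinct neighbourhoods, each of size at most $2k+2$. Call a component *touched* if it is met by a table of $H_Q\setminus H_\emptyset$.

**Lemma 13.** *At most $|Z_Q|$ components are touched. For each touched component $K$, there is a set $T\subseteq Q$ of at most $2k+2$ nodes such that the same tables meet $K$ in $H_T$ and in $H_Q$.*

*Proof.* Let $\phi_v\in H_Q\setminus H_\emptyset$ meet $K$. Then $v\in K\cup ne(K)$, and $v$ is an ancestor of $q$. Let $z$ be the first node outside $K$ on a directed path from $v$ to $q$. Then $z\in ne(K)\subseteq Z_Q$, and the family of $z$ meets $K$. A family is complete, so it meets at most one component. This proves the first claim.

Each such $z$ is an ancestor of a node of $Q$. Choose one such node for each of the at most $2k+2$ possible $z$, and let $T$ be the set of chosen nodes. Every $v$ as above lies in $An(T)$. □

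The untouched components may be numerous. For a set $Y$, let $\mathcal K_Y$ be the set of components $K$ of $\Gamma_\emptyset-Y$ with $K\subseteq B$ and $ne(K)=Y$. Call $Y$ a *hub* if $|\mathcal K_Y|>k$. Define

$$\sigma(K)=\{a\in S:\text{the family of some }v\in An(\{a\})\setminus An(O)\text{ meets }K\}.$$

For $Y\subseteq Z_Q$, the untouched components with neighbourhood $Y$ are exactly the members of $\mathcal K_Y[Q]$ that avoid $Z_Q$. Their potentials are the same in $H_Q$ as in $H_\emptyset$. The members of $\mathcal K_Y$ are disjoint, so at most $|Z_Q|$ of them meet $Z_Q$.

**Lemma 14.** *The sum of $|\mathcal K_Y|$ over all hubs is $O(|B|+w)$. For every hub, the hypothesis of lemma 12 holds for $\mathcal K_Y$ and the family of patterns, with $d=O(k)$.*

*Proof.* Take a junction tree of $\Gamma_\emptyset$ of width at most $k$ with $O(|B|+w)$ clusters. Two nodes that share no cluster are separated by at most $k$ other nodes. Two nodes of a hub $Y$ are joined by $k+1$ internally disjoint paths, so they share a cluster.

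For $K\in\mathcal K_Y$, the subtree of clusters meeting $K$ also intersects the subtree of each node of $Y$. By the Helly property of subtrees, some cluster contains $Y$ and a node of $K$. The set $Y$ and this node determine $K$. Each cluster offers only boundedly many such choices, which proves the first claim.

Now let $T$ be a nonempty subset of the pattern of a query $q$. Apply lemma 9 to $G(R_q)^M$ and $T$, obtaining $Z$. At most $|Z|$ members of $\mathcal K_Y$ meet $Z$. Any other member $K$ lies in a component $C$ of $G(R_q)^M-Z$.

Let $X$ be the set of nodes of $ne(C)$ having an ancestor $v\notin An(O)$ whose family meets $K$. Every $v\in R_q$ whose family meets $K$ lies in $C\cup ne(C)$. So every directed path from such a $v$ to $T$ meets $ne(C)$. Consequently, $\sigma(K)\cap T$ is the set of nodes of $T$ that have an ancestor in $X$.

There are at most $2|T|\,4^{k+1}$ possibilities for $X$. If $T$ is shattered, then

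$$2^{|T|}\le2|T|\,(k+1+4^{k+1}),$$

and so $|T|=O(k)$. □

**Algorithm 2 [Shared Propagation]**

1. Balance an MPD junction tree of $G^M$.
2. For each region:
   (a) Prepare $H_T$ as in lemma 11, for every subset $T$ of a pattern with $|T|\le2k+2$.
   (b) For each hub $Y$, compute $\Phi(K)$ in $H_\emptyset$ for all $K\in\mathcal K_Y$.
   (c) For each hub, take the family $\mathcal F$ of lemma 12. Multiply the potentials of each member of $\mathcal F$ along a balanced binary tree, keeping the partial products.
3. For each query $q$, take a root path to a cluster containing $q$. For each region hanging off this path, with pattern $Q$:
   (a) Compute $\Phi(K)$ for every touched component, using lemmas 13 and 11.
   (b) For each neighbourhood $Y$, compute the product of the potentials of the untouched components with that neighbourhood. Use step 2(c) if $Y$ is a hub, and lemma 11 otherwise.
4. For each $q$, combine the results of step 3 with the tables of $R_q$ that meet none of these components, and sum down to $q$. □

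**Theorem 15.** *Consider a Bayesian network with evidence that has bounded pruned width, a bounded number of states per variable, and maximal prime subgraphs of at most $w$ nodes. It has a division-free schedule with $n\,w^{O(\log w)}\log^2n$ operations. With division, and for strictly positive tables, $n\,w^{O(1)}\log^2n$ operations suffice.*

*Proof.* Fix $q$. Let $U$ consist of the nodes of $R_q$ in the clusters of its root path, together with the sets $Z_Q$ of its $O(\log n)$ regions. Then $q\in U$ and $|U|=O(w\log n)$.

The components treated in step 3 are exactly the components of $G(R_q)^M-U$. Each table of $R_q$ either meets exactly one of them or has its domain in $U$. Step 4 therefore returns $P(q,e)$. It combines $O(w\log n)$ potentials, so by lemma 10 it costs $O(w\log n)$.

For one region, steps 2(a) and 2(b) cost $w^{O(1)}|B|\log n$. By lemmas 12 and 14, step 2(c) costs $w^{O(\log w)}|B|$. The sizes of the regions sum to $O(n\log n)$, so step 2 is within the bound.

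For one query and one region, step 3(a) costs $O(w\log n)$. So do the neighbourhoods in step 3(b) that are not hubs.

For a hub $Y$, write $\mathcal K_Y[Q]$ as a disjoint union of members of $\mathcal F$. From each member we must omit the $O(w)$ components that meet $Z_Q$. The remaining leaves of its binary tree are partitioned into $O(w\log n)$ subtrees, whose products are stored. Hence step 3(b) costs $w^{O(\log w)}\log n$. Summing over $n$ queries and $O(\log n)$ regions for each proves the first bound.

With division, replace step 2(c) by computing, for each hub and each $T\subseteq S$ with $|T|\le d$, the product of $\Phi(K)$ over all $K$ with $T\subseteq\sigma(K)$. By part 1 of lemma 12, the product over $\mathcal K_Y[Q]$ is a product of integer powers of these $w^{O(1)}$ potentials. Each power costs $O(w)$ operations by repeated squaring. The components meeting $Z_Q$ are then divided out. All potentials are positive, so every division is defined. □

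The proof uses only the cluster sizes of the MPD junction tree. Theorem 15 therefore holds for any junction tree with clusters of size at most $w$.

## Applications

### Computational Structures for Lazy Propagation

In the hard network, every unobserved node is d-connected to every observed node, so no evidence factor can be dropped as a normalizing constant. On this network, LAZY propagation with variable elimination is a division-free schedule up to its final normalization. Theorem 6 applies to it for every computational tree. It also applies to division-free schemes that rebuild the tree between queries and cache messages.

The theorem does not cover marginalization by arc reversal (Madsen 2008), which divides. Nor does it cover methods that may return an arbitrary multiple of $P(q,e)$, since these can simulate division by carrying numerators and denominators.

### Complements of Matrices

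The linear map given by $M$ can be computed with at most $2tr=t^{1+o(1)}$ additions, using one sum for each rectangle. By lemma 4, the complementary matrix needs $t^{2-o(1)}$ additions, and this remains true if additions are replaced by disjunctions. Complementation can thus increase additive complexity by a factor $t^{1-o(1)}$. This exponent is the largest possible.

## Comparison with Existing Methods

(Zhang & Poole 1992) use decomposition by complete separators for inference, and (Darwiche 1998) reconfigures a junction tree to match each pruned query. Balanced structures for repeated queries, in the spirit of lemma 11, appear in (Delcher et al. 1996). The usual junction tree guarantee is exponential in the cluster size. Theorem 15 makes it quasi-polynomial when the pruned width is bounded.

Architectures with and without division are compared in (Lepar & Shenoy 1998). When the whole network has bounded treewidth, binary join trees (Shenoy 1997) achieve linear cost without division. Corollary 8 shows that the gap becomes $n^{1-o(1)}$ when only the pruned networks have bounded treewidth. (Fomin, Grigoriev, & Koshevoy 2016) showed that division gives exponential savings for spanning tree polynomials. In our example each output by itself is easy without division, and the saving comes entirely from sharing.

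For disjunction circuits, a nearly linear gap between a matrix and its complement is known from work of Katz and Sergeev, see (Jukna & Sergeev 2013). Such circuits may reach an input along many paths, so they give no bound on the pruned width. For addition circuits, the best earlier gap that we recall is $t^{1/4-o(1)}$, due to Sergeev.

Theorem 1 has been used for quasi-polynomial lower bounds on complementing automata (Göös, Kiefer, & Yuan 2022) and structured d-DNNF circuits (Vinall-Smeeth 2024). Passing to a small hard submatrix, as in lemma 3, is a form of hardness condensation (Hrubeš 2024). Lemmas 2–4 turn the same source of hardness into a nearly quadratic bound for circuits of arbitrary depth.

## Conclusion

For networks of bounded pruned width and bounded cardinality, the exponential dependence of LAZY propagation on the size $w$ of the maximal prime subgraphs can be avoided. Without division it can be lowered to $w^{O(\log w)}$, at the price of a factor $\log^2n$. From pruned width four onwards, this exponent is optimal up to a power of $\log\log w$. With division and positive tables, the dependence is polynomial.

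These bounds are asymptotic and count arithmetic operations only. We have not closed the $\log\log w$ gap, and we have not tested algorithm 2 on practical networks.
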